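\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title[An averaging proof of strong convergence]{An averaging proof of strong
convergence for a projection method for hierarchical fixed point problems and
variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{T_n\}$ be a sequence of nearly nonexpansive mappings on a closed convex
subset of a real Hilbert space. A theorem of Karahan and \"Ozdemir states that a
two-step projection method converges strongly to the solution of a variational
inequality over the common fixed points of $\{T_n\}$. We give a short,
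self-contained proof. The squared error is bounded by an affine function of a
weighted mean of the iterates, and weak cluster points of these means are fixed
points. Neither asymptotic regularity nor the demiclosedness principle is used.
In consequence, the hypotheses on the deviation between $T_n$ and $T_{n+1}$ can
be deleted from the theorem.
\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed
and convex, $P_C$ is the metric projection onto $C$, and $\Fix(T)$ is the fixed
point set of a mapping $T$. A mapping $F$ is \emph{$L$-Lipschitzian} if
$\|Fx-Fy\|\le L\|x-y\|$ on its domain, \emph{nonexpansive} if this holds with
$L=1$, and \emph{$\eta$-strongly monotone} if
$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$. Mappings $T_n:C\to H$ form a
\emph{sequence of nearly nonexpansive mappings} with respect to $\{a_n\}$ if
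$0\le a_n\to0$ and
\begin{equation}\label{nearly}
\|T_nx-T_ny\|\le\|x-y\|+a_n,\qquad x,y\in C,\ n\ge1 .
\end{equation}

A hierarchical fixed point problem is a variational inequality whose constraint
set $\FF$ is a set of fixed points. The one considered here asks for
$x^*\in\FF$ with
\begin{equation}\label{VI}
\langle(\rho V-\mu F)x^*,x-x^*\rangle\le0,\qquad x\in\FF,
\end{equation}
where $V$ is Lipschitzian and $F$ is Lipschitzian and strongly monotone.

Explicit methods for \eqref{VI} descend from the iteration of Halpern
\cite{Hal}, studied further by Wittmann \cite{Wit} and Xu \cite{Xu}, and from
Yamada's hybrid steepest descent method \cite{Yam}. In 2011, Ceng, Ansari and
Yao \cite{CAY} treated a single nonexpansive mapping $T$ by the scheme
\begin{equation*}
x_{n+1}=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)Tx_n].
\end{equation*}
In 2012, Sahu, Kang and Sagar \cite{SKS} replaced $T$ by a sequence satisfying
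\eqref{nearly}. In 2013, Wang and Xu \cite{WX} kept $T$ and inserted a step
involving a second nonexpansive mapping $S$. In 2014, Karahan and \"Ozdemir
\cite{KO} combined the two modifications:
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
x_{n+1}&=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n],\qquad n\ge1 .
\end{aligned}
\right.
\end{equation}
They suppose that $T_n\to T$ pointwise and that
$\FF=\bigcap_n\Fix(T_n)=\Fix(T)$ is nonempty. Their main result
\cite[Theorem 1]{KO} is that $x_n\to x^*$ under the following conditions:
\begin{itemize}
\item[(C1)] $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\beta_n\to0$;
\item[(C2)] $a_n$, $\beta_n$, $|\alpha_n-\alpha_{n-1}|$ and
$|\beta_n-\beta_{n-1}|$ are all $o(\alpha_n)$;
\item[(C3)] for every bounded $B\subseteq C$, the deviation
$\mathfrak D_B(T_n,T_{n+1})=\sup_{x\in B}\|T_nx-T_{n+1}x\|$ tends to $0$ and is
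$o(\alpha_n)$.
\end{itemize}

The usual proof of such a theorem subtracts two consecutive steps of the
iteration to obtain asymptotic regularity, $x_{n+1}-x_n\to0$. It then deduces
$x_n-Tx_n\to0$ and invokes the demiclosedness principle. This is the route of
\cite{KO}, and of the later treatment of a single mapping with errors by May and
Bin Ali \cite{MB}. Suzuki \cite{Suz} and Aoyama and Kimura \cite{AK} give short
reductions of related methods to Halpern's iteration, but the convergence of
that iteration must then be supplied. The theorem of \cite{AKTT} does so by way
of asymptotic regularity, assuming summable deviations. Arguments that avoid
the subtraction, such as that of \cite{AT}, rely on strong nonexpansiveness,
which is not assumed here.

The purpose of this paper is to prove the theorem of Karahan and \"Ozdemir
without that chain of estimates. The standard recursion for $\|x_n-x^*\|^2$ has
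a forcing term that is \emph{affine} in $x_{n+1}$. It is therefore enough to
locate the weak cluster points of a weighted mean of the iterates. For this we
adapt the argument of Baillon's nonlinear ergodic theorem \cite{Bai}, which
Br\'ezis and Browder \cite{BB} extended to weighted means. It needs the
convergence of $T_n$ at only one point, so (C3) plays no part.

Averaging has appeared in this subject before. Shimizu and Takahashi
\cite{ShiT} built Ces\`aro means into the algorithm, and Shioji and Takahashi
\cite{ST} applied Banach limits to Halpern's iterates, together with asymptotic
regularity. To our knowledge, it has not been observed that the mean supplied by
the error recursion makes both asymptotic regularity and (C3) unnecessary.

\section{Preliminaries}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We take
for granted only Banach's contraction principle, the fact that a bounded
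sequence in $C$ has a subsequence converging weakly to a point of $C$, and the
fact that $P_C$ is nonexpansive and is characterized by $P_Ct\in C$ and
\begin{equation}\label{proj}
\langle t-P_Ct,\,y-P_Ct\rangle\le0,\qquad y\in C .
\end{equation}
The three lemmas below are standard, and their proofs are included for
completeness. The first is a form of the lemma in \cite{Xu} that allows terms of
either sign. The second is found in \cite{Yam}.

\begin{lemma}\label{scalar}
Let $\lambda_n\in[0,1]$ with $\sum_n\lambda_n=\infty$, and let $b\in\mathbb R$.
If real numbers $r_n$ satisfy
$r_{n+1}\le(1-\lambda_n)r_n+\lambda_nb+o(\lambda_n)$, then
$\limsup_nr_n\le b$.
\end{lemma}

\begin{proof}
Let $c>b$. From some index $N$ on, $r_{n+1}-c\le(1-\lambda_n)(r_n-c)$. Hence
$r_{n+1}-c\le(r_N-c)\prod_{k=N}^n(1-\lambda_k)\to0$.
\end{proof}

\begin{lemma}\label{contr}
Let $F$ be $L$-Lipschitzian and $\eta$-strongly monotone, let
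$0<\mu<2\eta/L^2$, and put $\nu=1-\sqrt{1-\mu(2\eta-\mu L^2)}$. Then
$I-\alpha\mu F$ is $(1-\alpha\nu)$-Lipschitzian for every $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}
Expanding the square gives
$\|x-y-\mu(Fx-Fy)\|^2\le(1-\nu)^2\|x-y\|^2$. Now write
$I-\alpha\mu F=(1-\alpha)I+\alpha(I-\mu F)$.
\end{proof}

\begin{lemma}\label{fix}
If $T:C\to H$ is nonexpansive and has a fixed point, then $\Fix(T)$ is closed
and convex, and $\Fix(P_CT)\subseteq\Fix(T)$.
\end{lemma}

\begin{proof}
A point $x\in C$ is fixed if and only if $\|x-Ty\|^2-\|x-y\|^2\le0$ for all
$y\in C$ (for sufficiency take $y=x$). The left side is continuous and affine in
$x$, which gives the first claim. If $z=P_CTz$ and $p\in\Fix(T)$, then
\eqref{proj} gives $\|Tz-z\|^2+\|z-p\|^2\le\|Tz-p\|^2\le\|z-p\|^2$, so $Tz=z$.
\end{proof}

\section{Main Results}

The scheme \eqref{scheme} presupposes that $F$ is defined at the points
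$T_ny_n$. We therefore let the domain of $F$ be any set $D\supseteq C$ that
contains them. This covers $D=C$, as in \cite{KO}, as well as $D=H$ with
arbitrary non-self mappings $T_n$. As in \cite{KO}, division by $\alpha_n$
presupposes that $\alpha_n>0$ for large $n$. Conditions (A1) and (A2) below
follow at once from (C1) and (C2), so the next theorem contains
\cite[Theorem 1]{KO}.

\begin{theorem}\label{main}
Let $S:C\to H$ be nonexpansive, and let $T_n:C\to H$ form a sequence of nearly
nonexpansive mappings with respect to $\{a_n\}$. Assume that $Tx=\lim_nT_nx$
exists for each $x\in C$ and that
$\FF:=\bigcap_n\Fix(T_n)=\Fix(T)\ne\emptyset$. Let $V:C\to H$ be
$\gamma$-Lipschitzian and $F:D\to H$ be $L$-Lipschitzian and $\eta$-strongly
monotone, where
\[
0<\mu<2\eta/L^2,\qquad 0\le\rho\gamma<\nu:=1-\sqrt{1-\mu(2\eta-\mu L^2)} .
\]
Let $\alpha_n,\beta_n\in[0,1]$ satisfy
\begin{itemize}
\item[(A1)] $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and
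$\limsup_n(\alpha_n-\alpha_{n-1})/\alpha_n\le0$;
\item[(A2)] $(a_n+\beta_n)/\alpha_n\to0$.
\end{itemize}
Then \eqref{VI} has exactly one solution $x^*\in\FF$, and for every $x_1\in C$
the sequence $\{x_n\}$ given by \eqref{scheme} converges strongly to $x^*$. In
the particular case $V=0$, $F=I$, the limit is the unique point of minimum norm
in $\FF$.
\end{theorem}

\begin{proof}
Put $\tau=\nu-\rho\gamma\in(0,1]$ and $\lambda_n=\tau\alpha_n$. By
\eqref{nearly}, $T$ is nonexpansive, so $\FF$ is closed and convex by Lemma
\ref{fix}. By \eqref{proj}, the solutions of \eqref{VI} are the fixed points of
$P_{\FF}(\rho V+I-\mu F):\FF\to\FF$. This mapping is $(1-\tau)$-Lipschitzian by
Lemma \ref{contr}, so there is exactly one solution $x^*$. If $V=0$ and $F=I$,
then \eqref{VI} says that $x^*=P_{\FF}0$, the point of minimum norm. Set
\[
u=(\rho V-\mu F)x^*,\qquad g(x)=\frac2\tau\langle u,x-x^*\rangle ,
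\]
so that $g$ is continuous and affine, and $g\le0$ on $\FF$. Convergence is
proved in three steps.

\smallskip
\textbf{Step 1.} \emph{The iterates are bounded.} For each fixed $y\in C$ we
have $\|y_n-y\|\le\beta_n\|Sx_n-y\|+(1-\beta_n)\|x_n-y\|
\le\|x_n-y\|+\beta_n\|Sy-y\|$. Hence, by \eqref{nearly} and (A2),
\begin{equation}\label{basic}
\|T_ny_n-T_ny\|\le\|x_n-y\|+o(\lambda_n).
\end{equation}
Let $t_n=\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n$, so that $x_{n+1}=P_Ct_n$.
Then $t_n-x^*=w_n+\alpha_nu$, where
\[
w_n=\alpha_n\rho(Vx_n-Vx^*)+(I-\alpha_n\mu F)T_ny_n-(I-\alpha_n\mu F)x^* .
\]
Since $T_nx^*=x^*$, Lemma \ref{contr} and \eqref{basic} with $y=x^*$ give
\begin{equation}\label{w}
\|w_n\|\le(1-\lambda_n)\|x_n-x^*\|+o(\lambda_n).
\end{equation}
As $\|x_{n+1}-x^*\|\le\|w_n\|+\lambda_n\|u\|/\tau$, Lemma \ref{scalar} shows
that $\{x_n\}$ is bounded. So is $\{T_ny_n\}$, by \eqref{basic} with $y=x^*$,
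and therefore
\begin{equation}\label{t}
t_n-T_ny_n=\alpha_n(\rho Vx_n-\mu FT_ny_n)\to0 .
\end{equation}

\smallskip
\textbf{Step 2.} \emph{A mean of the iterates controls the error.} By
\eqref{proj},
\begin{align*}
2\|x_{n+1}-x^*\|^2&\le2\langle w_n+\alpha_nu,\,x_{n+1}-x^*\rangle\\
&\le\|w_n\|^2+\|x_{n+1}-x^*\|^2+\lambda_ng(x_{n+1}).
\end{align*}
With \eqref{w} and the boundedness of $\{x_n\}$, this gives
\begin{equation}\label{energy}
\|x_{n+1}-x^*\|^2\le(1-\lambda_n)\|x_n-x^*\|^2+\lambda_ng(x_{n+1})
+o(\lambda_n).
\end{equation}
Define means with the same weights:
\begin{equation*}
z_1=x_1,\qquad z_{n+1}=(1-\lambda_n)z_n+\lambda_nx_{n+1}.
\end{equation*}
They form a bounded sequence in $C$, so we can choose a subsequence
$z_{n_k}\rightharpoonup z\in C$ with $g(z)=\limsup_ng(z_n)$. Subtract the
identity $g(z_{n+1})=(1-\lambda_n)g(z_n)+\lambda_ng(x_{n+1})$ from
\eqref{energy}. Lemma \ref{scalar} then applies to
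$r_n=\|x_n-x^*\|^2-g(z_n)$ with $b=0$, and yields
\begin{equation}\label{error}
\limsup_{n\to\infty}\|x_n-x^*\|^2\le g(z).
\end{equation}

\smallskip
\textbf{Step 3.} \emph{The point $z$ belongs to $\FF$.} Let $q=P_CTz$. From
\eqref{t}, $T_nz\to Tz$ and \eqref{basic} we get
\[
\|x_{n+1}-q\|\le\|t_n-Tz\|=\|T_ny_n-T_nz\|+o(1)\le\|x_n-z\|+o(1).
\]
Put $d_n=\|x_n-z\|^2$, a bounded nonnegative sequence, and
$h(x)=\|x-q\|^2-\|x-z\|^2$, a continuous affine function. After squaring, the
last inequality reads $h(x_{n+1})+d_{n+1}\le d_n+o(1)$. Hence the numbers
$s_n=h(z_n)+\lambda_{n-1}d_n$, $n\ge2$, satisfy
\begin{align*}
s_{n+1}&=(1-\lambda_n)h(z_n)+\lambda_n\bigl(h(x_{n+1})+d_{n+1}\bigr)\\
&\le(1-\lambda_n)s_n+(\lambda_n-\lambda_{n-1}+\lambda_n\lambda_{n-1})d_n
+o(\lambda_n)\\
&\le(1-\lambda_n)s_n+o(\lambda_n),
\end{align*}
where the last line uses (A1). By Lemma \ref{scalar},
\[
\|z-q\|^2=h(z)=\lim_{k\to\infty}h(z_{n_k})\le\limsup_{n\to\infty}s_n\le0 .
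\]
Thus $z=P_CTz$, and $z\in\FF$ by Lemma \ref{fix}. So $g(z)\le0$, and
\eqref{error} gives $x_n\to x^*$.
\end{proof}

Two special cases illustrate the absence of (C3).

\begin{corollary}\label{halpern}
Let nonexpansive mappings $T_n:C\to C$ converge pointwise to $T$, with
$\FF=\bigcap_n\Fix(T_n)=\Fix(T)\ne\emptyset$. If $v,x_1\in C$ and
$\alpha_n\in[0,1]$ satisfy {\rm(A1)}, then the iterates
$x_{n+1}=\alpha_nv+(1-\alpha_n)T_nx_n$ converge strongly to $P_{\FF}v$.
\end{corollary}

\begin{proof}
Take $V\equiv v$, $F=S=I$, $\rho=\mu=1$ and $a_n=\beta_n=0$ in Theorem
\ref{main}.
\end{proof}

The second extends \cite[Corollary 2]{KO} from constant weights to weights that
converge at any speed.

\begin{corollary}\label{finite}
Let $U_1,\dots,U_N:C\to C$ be nonexpansive with
$\FF=\bigcap_i\Fix(U_i)\ne\emptyset$. Let $T_n=\sum_i\omega_{n,i}U_i$ be convex
combinations with $\omega_{n,i}\to\omega_i>0$ for each $i$. If the remaining
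data are as in Theorem \ref{main}, with $a_n=0$, then the sequence
\eqref{scheme} converges strongly to the solution of \eqref{VI}.
\end{corollary}

\begin{proof}
Here $T=\sum_i\omega_iU_i$ and $\FF\subseteq\bigcap_n\Fix(T_n)\subseteq\Fix(T)$.
If $Tx=x$ and $p\in\FF$, then
$\sum_i\omega_i\|U_ix-x\|^2=\sum_i\omega_i\|U_ix-p\|^2-\|x-p\|^2\le0$. So the
three sets coincide and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
We close by comparing Theorem \ref{main} and its proof with \cite{KO}.
\begin{enumerate}
\item Step 1 and inequality \eqref{energy} are the customary estimates, and
correspond to Steps 1 and 5 of \cite{KO}. The means $z_n$ replace everything
between those steps: the bounds on $y_n-y_{n-1}$, $x_{n+1}-x_n$, $x_n-T_nx_n$
and $x_n-Tx_n$, the lemma on uniform convergence of $T_n$, and the
demiclosedness principle. The condition on $\alpha_n-\alpha_{n-1}$ becomes
one-sided, like the condition on the weights in \cite{BB}, and it holds for
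every positive nonincreasing sequence.

\item Step 3 of \cite{KO} uses $\mathfrak D_B(T_n,T)\to0$. However, uniform
convergence on bounded sets does not follow from the hypotheses made there. Let
$e_0,e_1,\dots$ be the standard basis of $C=H=\ell^2$, and put
\[
v(k+s)=\cos\tfrac{\pi s}{2}\,e_k+\sin\tfrac{\pi s}{2}\,e_{k+1},
\qquad k=0,1,\dots,\quad 0\le s\le1 .
\]
Let $v_n=v(\sqrt{\log n})$ and $T_nx=\frac12\langle x,v_n\rangle v_n$. Since
$v_n\rightharpoonup0$, we have $T=0$, and all the fixed point sets equal
$\{0\}$. Also $\|T_{n+1}-T_n\|\le\|v_{n+1}-v_n\|=o(1/n)$, so (C1)--(C3) hold
with $\alpha_n=1/n$ and $a_n=\beta_n=0$. Yet $\mathfrak D_B(T_n,T)=\frac12$ on
the unit ball $B$ for every $n$. The proof above needs only pointwise
convergence and covers this example.

\item The minimum norm assertion of \cite[Theorem 1]{KO} refers to the case
$V=0$, $F=I$, as Step 6 of that paper makes explicit. It cannot hold for general
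$V$ and $F$: for $C=H=\mathbb R$, $T_n=I$, $V=0$ and $Fx=x-1$, one has
$\FF=\mathbb R$ and $x^*=1$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AK} K. Aoyama and Y. Kimura, A note on the hybrid steepest descent
methods, arXiv:1101.0881.

\bibitem{AKTT} K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation
of common fixed points of a countable family of nonexpansive mappings in a
Banach space, Nonlinear Anal. 67 (2007), 2350--2360.

\bibitem{AT} K. Aoyama and M. Toyoda, Approximation of common fixed points of
strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

\bibitem{Bai} J.-B. Baillon, Un th\'eor\`eme de type ergodique pour les
contractions non lin\'eaires dans un espace de Hilbert, C. R. Acad. Sci. Paris
S\'er. A-B 280 (1975), A1511--A1514.

\bibitem{BB} H. Br\'ezis and F. E. Browder, Nonlinear ergodic theorems, Bull.
Amer. Math. Soc. 82 (1976), 959--961.

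\bibitem{CAY} L.-C. Ceng, Q. H. Ansari and J.-C. Yao, Some iterative methods for
finding fixed points and for solving constrained convex minimization problems,
Nonlinear Anal. 74 (2011), 5286--5302.

\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math.
Soc. 73 (1967), 957--961.

\bibitem{KO} \.I. Karahan and M. \"Ozdemir, Strong convergence with a modified
iterative projection method for hierarchical fixed point problems and
variational inequalities, arXiv:1403.3210.

\bibitem{MB} R. May and Z. Bin Ali, On the strong convergence of a perturbed
algorithm to the unique solution of a variational inequality problem,
arXiv:2102.05861.

\bibitem{SKS} D. R. Sahu, S. M. Kang and V. Sagar, Approximation of common fixed
points of a sequence of nearly nonexpansive mappings and solutions of
variational inequality problems, J. Appl. Math. 2012, Article ID 902437.

\bibitem{ShiT} T. Shimizu and W. Takahashi, Strong convergence to common fixed
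points of families of nonexpansive mappings, J. Math. Anal. Appl. 211 (1997),
71--83.

\bibitem{ST} N. Shioji and W. Takahashi, Strong convergence of approximated
sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125
(1997), 3641--3645.

\bibitem{Suz} T. Suzuki, Moudafi's viscosity approximations with Meir--Keeler
contractions, J. Math. Anal. Appl. 325 (2007), 342--352.

\bibitem{WX} Y. Wang and W. Xu, Strong convergence of a modified iterative
algorithm for hierarchical fixed point problems and variational inequalities,
Fixed Point Theory Appl. 2013, Article 121.

\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive
mappings, Arch. Math. (Basel) 58 (1992), 486--491.

\bibitem{Xu} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London
Math. Soc. (2) 66 (2002), 240--256.

\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational
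inequality problem over the intersection of fixed point sets of nonexpansive
mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and
Their Applications, Stud. Comput. Math. 8, North-Holland, Amsterdam, 2001,
473--504.

\end{thebibliography}

\end{document}
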